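\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\jh}{\hat{\jmath}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\FCP}{FCP}
\DeclareMathOperator{\FCR}{FCR}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Online Selective Conformal Prediction:\\ Arbitrary Rules and Selective Labels}
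\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online selective procedure sees one data point at a time and reports a prediction set only for the points that a rule selects. Conditioning restores exact coverage after selection, but it can leave almost no calibration data. We determine how much must be lost. We allow arbitrary selection rules, including rules retrained on past labels, and we allow labels to be revealed only for selected points. Loss is measured by the cumulative squared disagreement with an oracle that knows the distribution. Over $T$ rounds, its minimax value is of order $L+\log T$ if all labels are revealed and $L+\sqrt T$ if only selected labels are. Here $L$ is the entropy of the decisions that is not explained by the current feature and the earlier decisions. One tuning-free permutation procedure attains both rates, with exact coverage given all decisions so far. It needs no overlap, exploration, symmetry or stability assumption. For rules that settle on a fixed selection region, a variant with polynomial expected cost is optimal up to logarithmic factors.
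\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Conformal prediction} \citep{vovk} turns a predictive model into prediction sets that have a prescribed coverage probability whenever the data are exchangeable. In its \emph{online selective} form, pairs $(X_t,Y_t)$ arrive in sequence, a rule makes a decision $S_t\in\{0,1\}$ after seeing $X_t$, and a set $\Ch_t$ for $Y_t$ is reported if $S_t=1$. The basic requirement is \emph{selection-conditional coverage},
\begin{equation}\label{eq:scc}
\Prob\{Y_t\in\Ch_t\mid S_t=1\}\ge 1-\alpha .
\end{equation}
\citet{sale} showed that several natural ways of choosing calibration data violate \eqref{eq:scc}. They proposed a strategy, \texttt{EXPRESS}, that satisfies even the \emph{strong} version
\begin{equation}\label{eq:strong}
\Prob\{Y_t\in\Ch_t\mid S_1,\dots,S_t\}\ge 1-\alpha\quad\text{on }\{S_t=1\}.
\end{equation}
Their result is for \emph{decision driven} rules, which see the past only through earlier decisions, and \texttt{EXPRESS} often returns infinite intervals. They leave two questions open: how exact guarantees trade off against efficiency, and what can be done for more general rules. \citet{zheng} have since obtained \eqref{eq:scc} and \eqref{eq:strong} for arbitrary rules by a permutation test. To our knowledge, there is no general result on when such sets approach those of an oracle, or on what any valid method must lose.

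The typical application adds a further difficulty. A laboratory assays only the compounds that it selects, and a lender learns the outcome only of the loans that it grants. This is the \emph{selective labels} setting \citep{lakkaraju}. The rule is then retrained on exactly the labels that are needed for calibration. If the rule is deterministic, all selection probabilities are zero or one, so the overlap condition behind inverse probability weighting fails.

We give the minimax price of exact coverage for arbitrary rules, with and without selective labels. The price is a regret: the sum, over reported sets, of the squared probability that the set and an oracle set disagree about $Y_t$. Without selection it is of order $\log T$. With selection it is governed by the \emph{leakage}
\begin{equation}\label{eq:leak}
L=\sum_{t=1}^T \Ent(S_t\mid S_1,\dots,S_{t-1},X_t),
\end{equation}
where $\Ent$ is Shannon entropy in nats. For fixed $\alpha$ and every $\ell\in[0,T]$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following rates.
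\begin{center}
\begin{tabular}{lc}
\toprule
Labels revealed & Minimax regret over problems with $L\le \ell$\\
\midrule
all & $\Theta(\ell+\log T)$\\
selected only & $\Theta(\ell+\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds are attained by a procedure that satisfies \eqref{eq:strong} with equality and does not know $\ell$. The lower bounds apply to every procedure that satisfies \eqref{eq:scc} under exchangeability. Thus the strong guarantee costs no more than the weak one in the minimax sense. Any rule that converges to a fixed limit has $L=o(T)$. If it selects a constant fraction of the stream, its own training labels therefore yield sets that are exactly valid and, on average over time, asymptotically equal to the oracle's.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:osci} the procedures. Section~\ref{sec:scc} proves their validity, which follows familiar lines. Section~\ref{sec:regret} contains the main results, and Section~\ref{sec:fcr} treats the false coverage rate. Related work and a discussion follow. Proofs not given in the text are in Appendix~\ref{app:proofs}.

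\section{Problem Setup}\label{sec:setup}
The data $Z_t=(X_t,Y_t)$, $1\le t\le T$, take values in a standard Borel space $\mathcal X\times\mathcal Y$. We write $S_{1:t}=(S_1,\dots,S_t)$, and similarly for other sequences. At the end of round $t$, the label $Y_t$ is revealed if and only if $O_t=1$, where
\[
O_t=1\quad(\text{\emph{full feedback}})\qquad\text{or}\qquad O_t=S_t\quad(\text{\emph{selective feedback}}).
\]
The record $\mathcal H_t$ consists of $X_{1:t}$, $S_{1:t}$ and the labels with indices in $\D_t=\{i\le t:O_i=1\}$.

\begin{definition}
A \emph{selection rule} is any sequence of measurable maps giving $S_t=\mathcal S_t(\mathcal H_{t-1},X_t)$. It is \emph{decision driven} if it depends on $\mathcal H_{t-1}$ only through $S_{1:t-1}$.
\end{definition}

We only need to be able to run the rule on a hypothetical record. A randomized rule is covered by fixing its seed. Offline data correspond to initial rounds in which everything is selected, and the rule may depend on them.

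\begin{definition}\label{def:valid}
A \emph{procedure} computes $\Ch_t\subseteq\mathcal Y$ from the rule, $\mathcal H_{t-1}$, $X_t$ and independent randomness. It is \emph{valid} if \eqref{eq:scc} holds for every $t$ and every exchangeable law of $Z_{1:t}$ with $\Prob\{S_t=1\}>0$. It is \emph{strongly valid} if the same is true of \eqref{eq:strong}.
\end{definition}

Fix $\alpha\in(0,1)$ and a non-conformity score $R:\mathcal X\times\mathcal Y\to\mathbb R$, and put $R_i=R(Z_i)$. Statements about efficiency, but not about validity, are made under the following assumption.
\begin{itemize}
\item[(A)] \emph{The data are i.i.d.\ with law $P$, and the law of $R_1$ has no atoms.}
\end{itemize}
Let $q_t$ be the $(1-\alpha)$-quantile of $R_t$ given $S_{1:t}$. An oracle that knows $P$ attains \eqref{eq:strong} with equality by reporting $C_t^*=\{y:R(X_t,y)\le q_t\}$. Define
\[
d_t=\Prob\{Y_t\in\Ch_t\,\triangle\,C_t^*\mid S_{1:t}\},\qquad \Reg(T)=\E\sum_{t=1}^T S_t\,d_t^2 .
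\]
Ordinary conformal prediction with $n$ calibration points has $d_t\asymp n^{-1/2}$. So $d_t^{-2}$ plays the role of an effective calibration size. With $N=\sum_t S_t$, the expected number of reported sets that disagree with the oracle about $Y_t$ is at most $\sqrt{\Reg(T)\,\E N}$. If the conditional density of $Y$ is at least $b$ on $\mathcal Y$, then $d_t/b$ bounds the conditional expected size of $\Ch_t\triangle C_t^*$.

The leakage \eqref{eq:leak} lies in $[0,T\log2]$, and it is zero exactly when the rule is almost surely decision driven. It is small for rules that learn. Suppose that $S_t$ differs from some function of $(S_{1:t-1},X_t)$ in at most $K\le T$ rounds in expectation. These functions may depend on $P$ and need not be known. By Fano's inequality and concavity of entropy,
\begin{equation}\label{eq:fano}
L\le K\log(eT/K).
\end{equation}
For example, let $S_t=\Ind{\hat\mu_t(X_t)>0}$, where $\hat\mu_t$ is fitted to the record by any algorithm. Suppose $\E\|\hat\mu_t-\mu\|_\infty=O(t^{-1/2})$ for some function $\mu$ such that $\mu(X)$ has a bounded density. Then $K=O(\sqrt T)$ and $L=O(\sqrt T\log T)$.

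\section{Online Selective Conformal Inference}\label{sec:osci}
We use weighted conformal sets. When $S_t=1$, they are computed as follows.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.8pt]
\begin{enumerate}
\item Draw $U_t\sim\mathrm{Unif}[0,1]$.
\item For each candidate $y$, put $y$ in place of $Y_t$ and obtain probability weights $(w_t(j))_{j\in\D_t}$ from a \emph{calibration strategy}.
\item With this substitution, compute $p_t(y)=\sum_{j\in\D_t}w_t(j)\big(\Ind{R_j>R_t}+U_t\Ind{R_j=R_t}\big)$.
\item Report $\Ch_t=\{y:p_t(y)>\alpha\}$.
\end{enumerate}
\end{tcolorbox}

In the analysis the weights are always evaluated at $y=Y_t$, and we write $W_t=\sum_j w_t(j)\delta_{Z_j}$.

\subsection{Existing calibration strategies}
\texttt{EXPRESS} \citep{sale} gives equal weight to the points that all rules so far treat in the same way as $X_t$. There may be no such past points. Let $X$ consist of $T$ fair bits, and let $S_t$ be the $t$-th bit of $X_t$. A past point must then match $X_t$ in $t$ bits. The calibration set is empty with probability at least $1-t2^{-t}$, and the regret is linear in $T$.

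\texttt{PEMI} \citep{zheng} reruns the rule on permutations of all the data and retains those that reproduce the selection event. It is formulated for full feedback. Under selective feedback, a permutation may move an unlabeled point to a position where its label is needed.

\subsection{Replay strategies}
For a permutation $\sigma$ of $\D_t$, extended by the identity, write $Z_\sigma=(Z_{\sigma(1)},Z_{\sigma(2)},\dots)$. To \emph{replay} $\sigma$ is to run the rule on $Z_\sigma$ for $t$ rounds. The replay \emph{succeeds} if it reproduces $S_{1:t}$. Until its first deviation from $S_{1:t}$, it requests labels only at positions in $\D_t$, and these hold labeled points. Success can therefore be checked under either kind of feedback. Let $\Pi_t$ be the set of successful permutations, which contains the identity. The strategy \texttt{REPLAY} uses
\begin{equation}\label{eq:replay}
w_t(j)=\frac{|\{\sigma\in\Pi_t:\sigma(t)=j\}|}{|\Pi_t|}.\tag{\emph{i}}
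\end{equation}
Under full feedback this is \texttt{PEMI} with all permutations, conditioned on the whole decision trajectory. Our contribution lies in its analysis.

Enumerating $\Pi_t$ takes exponential time, and a random permutation may succeed very rarely. The strategy \texttt{FAST-REPLAY} therefore first finds a window of recent points that can be shuffled. For $0\le j\le J=\lceil\log_2t\rceil$, let
\begin{equation}\label{eq:fast}
\D_{t,j}=\{i\le t: S_i=1,\ \lceil i/2^j\rceil=\lceil t/2^j\rceil\}.\tag{\emph{ii}}
\end{equation}
For $j=J,J-1,\dots$, replay one uniformly random permutation of $\D_{t,j}$, and stop at the first level $\jh$ with a success. Level $0$ always succeeds. Then replay fresh uniform permutations of $\D_{t,\jh}$ until $t$ of them have succeeded. The weights are those of \eqref{eq:replay}, with $\Pi_t$ replaced by the list of these $t$ permutations and the identity.

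Let $\Pi_{t,j}$, $w_{t,j}$ and $W_{t,j}$ be the analogues for $\D_{t,j}$ of the exact \texttt{REPLAY} quantities, and let $a_{t,j}=|\Pi_{t,j}|/|\D_{t,j}|!$. Level $j$ is chosen with probability at most $a_{t,j}$ and then costs $t/a_{t,j}$ replays on average. So, for every rule and every data set, \texttt{FAST-REPLAY} uses at most $(J+1)(t+1)$ replays in expectation per candidate label. If the rule ignores labels, one run serves all candidates.

\section{Selection-Conditional Coverage}\label{sec:scc}
Call a statistic $G$ of $Z=Z_{1:T}$ \emph{invariant} if $G(Z_\sigma)=G(Z)$ for all $\sigma\in\Pi_t$. For such $\sigma$ we have $\Pi_t(Z_\sigma)=\sigma^{-1}\Pi_t(Z)$. Hence $S_{1:t}$, $|\Pi_t|$ and $W_t$ are invariant, and the value of $w_t(t)$ on $Z_\sigma$ is the value of $w_t(\sigma(t))$ on $Z$.

\begin{lemma}\label{lem:swap}
Let $Z$ be exchangeable and, given $Z$, let $\sigma$ be uniform on $\Pi_t$. Then $Z_\sigma$ has the law of $Z$. On $\{O_t=1\}$, the law of $Z_t$ given $S_{1:t}$, $W_t$ and any other invariant statistics is $W_t$. The same holds for each window $\D_{t,j}$ on $\{S_t=1\}$.
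\end{lemma}

\begin{proof}
Fix $s\in\{0,1\}^t$, which fixes the index set being permuted. Let $E_s$ be the set of data sequences with decisions $s$, and let $c_s(z)$ be the number of permutations $\tau$ of that index set with $z_\tau\in E_s$. Then $c_s(z_\tau)=c_s(z)$, and $c_s=|\Pi_t|$ on $E_s$. For $F\ge0$, exchangeability gives
\[
\sum_\tau\E\,\frac{\Ind{Z\in E_s,\ Z_\tau\in E_s}F(Z_\tau)}{c_s(Z)}
=\sum_\tau\E\,\frac{\Ind{Z_{\tau^{-1}}\in E_s,\ Z\in E_s}F(Z)}{c_s(Z)}
=\E\big[\Ind{Z\in E_s}F(Z)\big].
\]
Summing over $s$ proves the first claim. For invariant $G$, it follows that $(G(Z),Z_t)$ has the law of $(G(Z),Z_{\sigma(t)})$. Given $Z$, the point $Z_{\sigma(t)}$ has law $W_t$. This proves the second claim.
\end{proof}

\begin{theorem}\label{thm:valid}
For every selection rule and both kinds of feedback, \textup{\texttt{REPLAY}} and \textup{\texttt{FAST-REPLAY}} are strongly valid, with equality in \eqref{eq:strong}. Moreover, on $\{S_t=1\}$, for every threshold $q$ determined by $S_{1:t}$,
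\begin{equation}\label{eq:disagree}
\Prob\big\{Y_t\in\Ch_t\,\triangle\,\{y:R(X_t,y)\le q\}\ \big|\ S_{1:t},W_t\big\}=\big|W_t\{R\le q\}-(1-\alpha)\big| .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. By \eqref{eq:disagree}, the regret depends only on how well $W_t$ estimates the law of $Z_t$ given $S_{1:t}$.

\section{The Price of Coverage}\label{sec:regret}
\subsection{Upper bound}
Assume (A), and let $w_t$ be the weights \eqref{eq:replay}, defined whenever $O_t=1$. Integrals are with respect to $P$ unless indicated otherwise. We compare $w_t$ with importance weights that use knowledge of $P$. Put
\[
\pi_t(x)=\Prob\{\mathcal S_t(\mathcal H_{t-1},x)=1\mid S_{1:t-1}\},\qquad \rho_t=\int\pi_t,\qquad
g_t=\begin{cases}\pi_t/\rho_t,&S_t=1,\\ (1-\pi_t)/(1-\rho_t),&S_t=0.\end{cases}
\]
Viewed as a function of $z=(x,y)$, $g_t$ is the density of $Z_t$ given $S_{1:t}$. Since $\E\log g_t(Z_t)=\Ent(S_t\mid S_{1:t-1})-\Ent(S_t\mid S_{1:t-1},X_t)$, we have
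\begin{equation}\label{eq:entropy}
\Ent(S_{1:T})=L+\sum_{t=1}^T\E\log g_t(Z_t).
\end{equation}
Let $m_t=\sum_{i\in\D_t}g_i$. With the convention $0/0=0$, define for $O_t=1$ and $j\in\D_t$
\[
v_t(j)=\frac{g_t(Z_j)}{m_t(Z_j)},\qquad \gamma_t=\E[v_t(t)\mid S_{1:t}]=\int\frac{g_t^2}{m_t},\qquad \Gamma=\E\sum_{t\in\D_T}\gamma_t .
\]
The $v_t(j)$ are the classical weights for pooling biased samples \citep{vardi,veach}. Finally, let $\kappa(a,b)=a\log(a/b)-a+b\ge0$ and $\eta_t=\sum_{j\in\D_t}\kappa(w_t(j),v_t(j))$.

For an arbitrary rule, $\Pi_t$ has no structure that would let us estimate a single weight. The first lemma avoids this by controlling all rounds together.

\begin{lemma}\label{lem:weights}
$\E\sum_{t\in\D_T}\eta_t\le L+\Gamma$.
\end{lemma}

\begin{proof}
\emph{The weights telescope.} A permutation in $\Pi_t$ that fixes $t$ restricts to an element of $\Pi_{t-1}$. So $|\Pi_{t-1}|/|\Pi_t|$ is at least $w_t(t)$ if $O_t=1$, and at least $1$ if $O_t=0$. As $|\Pi_0|=1$,
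\begin{equation}\label{eq:telescope}
\prod_{t\in\D_T}w_t(t)\le 1/|\Pi_T| .
\end{equation}

\emph{Many replays succeed.} Fix $s$ with $\nu(s)=\Prob\{S_{1:T}=s\}>0$. This fixes $\D_T$, its size $n$, and all the functions $g_t$. Then
\[
Q_s(z)=\prod_{t\in\D_T}\frac{m_T(z_t)}{n}\prod_{t\notin\D_T}g_t(z_t)
\]
is a probability density with respect to $P^{\otimes T}$, symmetric in the coordinates $\D_T$. With $E_s$ and $c_s$ as in Lemma~\ref{lem:swap},
\[
\int_{E_s}\frac{n!\,Q_s}{c_s}\,dP^{\otimes T}=\sum_\tau\int\Ind{z_\tau\in E_s}\frac{Q_s(z)}{c_s(z)}\,dP^{\otimes T}=\int_{\{c_s>0\}}Q_s\,dP^{\otimes T}\le1 .
\]
Multiply by $\nu(s)$ and sum over $s$. Writing $S=S_{1:T}$, we obtain $\E[\nu(S)\,n!\,Q_S(Z)/|\Pi_T|]\le1$. Jensen's inequality, the bound $n!\ge(n/e)^n$ and \eqref{eq:entropy} now give
\begin{equation}\label{eq:count}
\E\log|\Pi_T|\ \ge\ \E\log\big(n!\,Q_S(Z)\big)-\Ent(S)\ \ge\ \E\sum_{t\in\D_T}\Big(\log\frac{m_T(Z_t)}{g_t(Z_t)}-1\Big)-L .
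\end{equation}
All logarithms are integrable, because there are finitely many $s$, each $g_t$ is bounded, $u\log u\ge-1/e$, and $m_T\ge g_t$ for $t\in\D_T$.

\emph{The terms involving future decisions cancel.} By Lemma~\ref{lem:swap}, on $\{O_t=1\}$ the variables $\log(w_t(t)/v_t(t))$ and $\sum_jw_t(j)\log(w_t(j)/v_t(j))$ have the same expectation. Combining this with \eqref{eq:telescope} and \eqref{eq:count},
\[
\E\sum_{t\in\D_T}\eta_t=\E\sum_{t\in\D_T}\Big(\log\frac{w_t(t)}{v_t(t)}-1+\sum_{j\in\D_t}v_t(j)\Big)
\le L+\E\sum_{t\in\D_T}\Big(\log\frac{m_t(Z_t)}{m_T(Z_t)}+\sum_{j\in\D_t}v_t(j)\Big).
\]
For $j<t$ in $\D_T$ we have $v_t(j)=1-m_{t-1}(Z_j)/m_t(Z_j)\le\log(m_t(Z_j)/m_{t-1}(Z_j))$. So, for each $j\in\D_T$,
\[
\sum_{t\in\D_T,\,t\ge j}v_t(j)\le v_j(j)+\log\frac{m_T(Z_j)}{m_j(Z_j)} .
\]
After summing over $j$ the logarithms cancel, which leaves $L+\E\sum_{j\in\D_T}v_j(j)=L+\Gamma$.
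\end{proof}

Put $f_t=\Ind{R\le q_t}-(1-\alpha)$, so that $|f_t|\le1$ and $\int g_tf_t=0$. For a decision driven rule, $\sum_jv_t(j)f_t(Z_j)$ has mean zero given the decisions. For a general rule it is biased, because later decisions carry information about earlier points. A single leaked bit can affect all later rounds, but the next lemma shows that its total effect is bounded.

\begin{lemma}\label{lem:is}
For $t\in\D_T$ we can write $\sum_{j\in\D_t}v_t(j)f_t(Z_j)=M_t+B_t$, where
\[
\E\sum_{t\in\D_T}M_t^2\le2\Gamma+8L,\qquad \E\sum_{t\in\D_T}\min\{1,B_t^2\}\le36L .
\]
\end{lemma}

\begin{proof}
Let $r_j$ be the density of $Z_j$ given $S=S_{1:T}$ and $Z_{1:j-1}$. Since $g_j(Z_j)>0$ almost surely, we may write $r_j=g_ju_j$. The product $\prod_jr_j(Z_j)$ equals $1/\nu(S)$, so \eqref{eq:entropy} gives
\begin{equation}\label{eq:budget}
\sum_{j=1}^T\E\int g_j\,\kappa(u_j,1)=\sum_{j=1}^T\E\log u_j(Z_j)=L .
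\end{equation}
Put $\bar u_t=\sum_{j\in\D_t}g_ju_j/m_t$ and $h_t^2=\int g_t(\sqrt{\bar u_t}-1)^2$. Apply the Hardy-type inequality of Lemma~\ref{lem:hardy} at each $z$, with weights $O_jg_j(z)$, and integrate. By \eqref{eq:budget},
\begin{equation}\label{eq:h}
\E\sum_{t\in\D_T}h_t^2\le4L .
\end{equation}
The function $\psi_t=g_tf_t/m_t$ is determined by $S$. Define
\[
M_t=\sum_{j\in\D_t}\Big(\psi_t(Z_j)-\int\psi_tr_j\Big),\qquad B_t=\sum_{j\in\D_t}\int\psi_tr_j=\int g_tf_t\,(\bar u_t-1).
\]
Lemma~\ref{lem:elem}(b) gives $\min\{1,|B_t|\}\le3h_t$. Given $S$, the variable $M_t$ is a sum of martingale differences. Since $g_t\le m_t$ and $\bar u_t\le2+2(\sqrt{\bar u_t}-1)^2$, the sum of their conditional variances is at most
\[
\sum_{j\in\D_t}\int\psi_t^2r_j\le\int\frac{g_t^2}{m_t}\,\bar u_t\le2\gamma_t+2h_t^2 .
\]
Both claims now follow from \eqref{eq:h}.
\end{proof}

It remains to bound $\Gamma$. This is the only step in which the two kinds of feedback differ. Under selective feedback a rule can move into a region that has no labels. In doing so it collects labels there, which limits how often this can happen.

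\begin{lemma}\label{lem:gamma}
Under full feedback, $\Gamma\le9\log(eT)$. Under selective feedback, $\Gamma\le25\sqrt T$. If in addition $\rho_t\ge\rho>0$ for all $t$ almost surely, then $\Gamma\le(2/\rho)\log(1+T)$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. We can now state the main result.

\begin{theorem}\label{thm:upper}
Under \textup{(A)}, for every selection rule and every $T$, \textup{\texttt{REPLAY}} satisfies $\Reg(T)\le159L+33\Gamma$. In particular,
\[
\Reg(T)\le\begin{cases}159L+297\log(eT)&\text{under full feedback},\\ 159L+825\sqrt T&\text{under selective feedback}.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\Delta_t=\sum_jw_t(j)f_t(Z_j)\in[-1,1]$. By \eqref{eq:disagree}, $d_t=\E[|\Delta_t|\mid S_{1:t}]$ on $\{S_t=1\}$, so $\Reg(T)\le\E\sum_{t\in\D_T}\Delta_t^2$. Lemma~\ref{lem:elem} gives $\min\{1,\sum_j|w_t(j)-v_t(j)|\}\le3\sqrt{\eta_t}$. Therefore
\[
|\Delta_t|\le3\sqrt{\eta_t}+|M_t|+\min\{1,|B_t|\}.
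\]
By Lemmas~\ref{lem:weights} and~\ref{lem:is}, $\Reg(T)\le3\,[\,9(L+\Gamma)+(2\Gamma+8L)+36L\,]$. Now apply Lemma~\ref{lem:gamma}.
\end{proof}

\begin{remark}
The condition $\rho_t\ge\rho$ concerns only the overall selection rate. It allows the selected regions to move arbitrarily. In the example of Section~\ref{sec:osci} we have $L=0$ and $\rho_t=1/2$. There \texttt{REPLAY} has regret $O(\log T)$ from the selected labels alone, whereas \texttt{EXPRESS} has linear regret with all labels.
\end{remark}

Lemma~\ref{lem:weights} also limits the number of infinite intervals, even when the leakage is of order $T$. Call a reported set \emph{unbounded} if $\sup_{y\in\Ch_t}R(X_t,y)=\infty$.

\begin{corollary}\label{cor:infinite}
Assume \textup{(A)} and $T\ge2$. Let the rule depend on past features and decisions in any way, but not on labels. Under either kind of feedback, the expected number of unbounded \textup{\texttt{REPLAY}} sets is at most $\min\{L+9\Gamma/\alpha,\ C_\alpha T/\log T\}$, where $C_\alpha$ depends only on $\alpha$.
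\end{corollary}

\subsection{Lower bounds}
Under full feedback, \texttt{REPLAY} is nearly optimal for each rule, distribution and round separately.

\begin{proposition}\label{prop:instance}
Under \textup{(A)} and full feedback, every strongly valid procedure has $d_t\ge\frac12d_t^{\,\mathtt{REPLAY}}$ on $\{S_t=1\}$.
\end{proposition}

\begin{proof}
Given the multiset of $Z_{1:t}$, the data are in uniformly random order, which is an exchangeable law. So the procedure has coverage at least $1-\alpha$ given this multiset and $S_{1:t}$. These invariant statistics determine $W_t$, so under the same conditioning the oracle has coverage $1-\alpha+\Delta_t$. Hence $d_t\ge\E[(-\Delta_t)_+\mid S_{1:t}]$. This equals $\frac12\E[|\Delta_t|\mid S_{1:t}]$, because $\E[\Delta_t\mid S_{1:t}]=0$.
\end{proof}

Every term in Theorem~\ref{thm:upper} is necessary, even if only \eqref{eq:scc} is required.

\begin{theorem}\label{thm:lower}
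There is $c_\alpha>0$ with the following property. For each kind of feedback, every $T$ and every $\ell\in[0,T]$, there are a rule, a score and a law satisfying \textup{(A)} and $L\le\ell$ on which every valid procedure has
\[
\Reg(T)\ge\begin{cases}c_\alpha(\ell+\log T)&\text{under full feedback},\\ c_\alpha(\ell+\sqrt T)&\text{under selective feedback}.\end{cases}
\]
\end{theorem}

In each example in the proof, validity forces the procedure to include labels that the oracle excludes.

\subsection{Polynomial time}
For rules that settle on a fixed region, little is lost by sampling within windows.

\begin{theorem}\label{thm:fast}
Assume \textup{(A)}. Let $A\subseteq\mathcal X$ be any measurable set of positive probability, and let $K=\E\,|\{t\le T:S_t\ne\Ind{X_t\in A}\}|$. For every selection rule and both kinds of feedback, \textup{\texttt{FAST-REPLAY}} satisfies
\[
\Reg(T)\le C\,(1+K)\log^3(eT)
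\]
with a universal constant $C$. Conversely, for every integer $k\le T$ there is a problem with $K\le k$ on which every valid procedure has $\Reg(T)\ge c_\alpha k$.
\end{theorem}

The strategy knows neither $A$ nor $K$. A mistake bound for the selection algorithm thus translates directly into a regret bound for exactly valid prediction sets.

\section{FCR Control}\label{sec:fcr}
The false coverage proportion is $\FCP(T)=\sum_tS_t\Ind{Y_t\notin\Ch_t}/\max\{1,N\}$, and the false coverage rate $\FCR(T)$ is its expectation \citep{weinstein}. Part (b) below extends the guarantee of \citet{sale} to selective labels.

\begin{proposition}\label{prop:fcr}
For both replay strategies, both kinds of feedback and exchangeable data:
\begin{itemize}
\item[(a)] for every rule, $\E\sum_tS_t\Ind{Y_t\notin\Ch_t}=\alpha\,\E N$;
\item[(b)] for every decision driven rule, $\FCR(T)=\alpha\,\Prob\{N>0\}$;
\item[(c)] under \textup{(A)}, for every rule, $\E\big[N\,|\FCP(T)-\alpha|\big]\le\sqrt{\E N}\,\big(1+\sqrt L+\sqrt{\Reg(T)}\big)$.
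\end{itemize}
\end{proposition}

We do not claim exact FCR control for general rules, whose later decisions can react to a coverage error.

\section{Other Related Work}
The closest papers are \citet{sale} and \citet{zheng}. \citet{bao} treat decision driven rules and symmetric thresholds, and \citet{jinren} treat offline selection. Conformal prediction for adaptively collected data was developed by \citet{fannjiang}, \citet{nair} and \citet{prinster}, following \citet{tibshirani}. In particular, \citet{nair} obtain valid randomization tests under known, possibly deterministic, assignment algorithms and study their power by simulation. Theorem~\ref{thm:valid} rests on the same conditioning principle as these works. Conditioning on the multiset, as in Proposition~\ref{prop:instance}, is the usual argument for the universality of conformal prediction \citep{angelopoulos}.

A second line of work adjusts a threshold in response to past errors \citep{gibbs}. \citet{humbert} do so at selected times only. They obtain pathwise bounds on the FCP and, under regularity conditions, convergence to an oracle. \citet{yang} and \citet{skalse} study other forms of partial feedback. In these works coverage holds in the long run or up to a remainder, whereas we require it exactly in each round. \citet{gui} use disagreement with an oracle to measure the cost of enforcing long-run coverage.

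Mutual information has been used to bound the bias \citep{russo} and the undercoverage \citep{banerjee} of inference that ignores selection. Here selection is corrected exactly, and information bounds the loss of efficiency. Our count \eqref{eq:count} compares a shuffled sample with an i.i.d.\ sample from the average marginal, a comparison studied for independent coordinates by \citet{han}. The proof of Lemma~\ref{lem:gamma} is a potential argument of the kind used in online reinforcement learning \citep{xie}.

\section{Discussion}
Decision driven rules are the rules of zero leakage. In the worst case, each nat of leakage costs a constant amount of regret, and withholding the unselected labels raises the baseline from $\log T$ to $\sqrt T$. No further assumption on the rule is needed for these rates. A rule that converges to a random limit may have large leakage. One can then restart at times $2^k$ and apply the results to each epoch, conditionally on the earlier ones. This also allows the score to be refitted between epochs.

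Several questions remain. First, we do not know whether the bound of Theorem~\ref{thm:upper} can be attained in polynomial time for all rules. Theorem~\ref{thm:fast} covers only rules that stay close to a fixed region. Second, when the rule uses labels, each candidate $y$ needs its own replays, as in full conformal prediction. The sets then need not be intervals, and the regret does not control them where $Y$ has negligible density. Third, we have not optimized the constants or evaluated the strategies empirically.

\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos} A.~N. Angelopoulos, R.~F. Barber and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
\bibitem[Banerjee(2026)]{banerjee} S.~Banerjee. A leakage bound for confidence sets after black-box selection. arXiv:2604.26706, 2026.
\bibitem[Bao et~al.(2024)]{bao} Y.~Bao, Y.~Huo, H.~Ren and C.~Zou. CAP: A general algorithm for online selective conformal prediction with FCR control. arXiv:2403.07728, 2024.
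\bibitem[Fannjiang et~al.(2022)]{fannjiang} C.~Fannjiang, S.~Bates, A.~N. Angelopoulos, J.~Listgarten and M.~I. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. \emph{PNAS}, 119(43), 2022.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem[Gui et~al.(2026)]{gui} Y.~Gui, R.~F. Barber and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
\bibitem[Han and Niles-Weed(2024)]{han} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Humbert et~al.(2025)]{humbert} P.~Humbert, U.~Gazin, R.~Heller and E.~Roquain. Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336, 2025.
\bibitem[Jin and Ren(2024)]{jinren} Y.~Jin and Z.~Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. arXiv:2403.03868, 2024.
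\bibitem[Lakkaraju et~al.(2017)]{lakkaraju} H.~Lakkaraju, J.~Kleinberg, J.~Leskovec, J.~Ludwig and S.~Mullainathan. The selective labels problem: evaluating algorithmic predictions in the presence of unobservables. \emph{KDD}, 2017.
\bibitem[Nair and Janson(2023)]{nair} Y.~Nair and L.~Janson. Randomization tests for adaptively collected data. arXiv:2301.05365, 2023.
\bibitem[Prinster et~al.(2024)]{prinster} D.~Prinster, S.~Stanton, A.~Liu and S.~Saria. Conformal validity guarantees exist for any data distribution (and how to find them). \emph{ICML}, 2024.
\bibitem[Russo and Zou(2016)]{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Sale and Ramdas(2025)]{sale} Y.~Sale and A.~Ramdas. Online selective conformal prediction: errors and solutions. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2503.16809.
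\bibitem[Skalse et~al.(2026)]{skalse} J.~Skalse, E.~Pona, O.~Simeone and N.~Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.
\bibitem[Tibshirani et~al.(2019)]{tibshirani} R.~J. Tibshirani, R.~F. Barber, E.~Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem[Vardi(1985)]{vardi} Y.~Vardi. Empirical distributions in selection bias models. \emph{Annals of Statistics}, 13(1), 1985.
\bibitem[Veach and Guibas(1995)]{veach} E.~Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}, 1995.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Weinstein and Ramdas(2020)]{weinstein} A.~Weinstein and A.~Ramdas. Online control of the false coverage rate and false sign rate. \emph{ICML}, 2020.
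\bibitem[Xie et~al.(2023)]{xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Yang et~al.(2026)]{yang} J.~Yang, K.~Kim and S.~Park. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984, 2026.
\bibitem[Zheng and Jin(2026)]{zheng} M.~Zheng and Y.~Jin. Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018, 2026.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}

\begin{lemma}\label{lem:elem}
\textup{(a)} $\kappa(a,b)\ge(\sqrt a-\sqrt b)^2$ for $a,b\ge0$.
\textup{(b)} On any measure space, let $a$ be a probability density, let $b\ge0$, and put $h^2=\int(\sqrt a-\sqrt b)^2$. Then $\min\{1,\int|a-b|\}\le3h$.
\end{lemma}

\begin{proof}
For (a), use $a\log(a/b)=-2a\log\sqrt{b/a}\ge2a-2\sqrt{ab}$. For (b), we have $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$. So $\int|a-b|\le2h+h^2$ by Cauchy--Schwarz, and $\min\{1,2h+h^2\}\le3h$.
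\end{proof}

The next lemma is an entropic form of Hardy's inequality for running averages.

\begin{lemma}\label{lem:hardy}
Let $a_t,u_t\ge0$, $A_t=\sum_{j\le t}a_j$ and $\bar u_t=\sum_{j\le t}a_ju_j/A_t$. Then
\[
\sum_{t\le T}a_t(\sqrt{\bar u_t}-1)^2\le4\sum_{t\le T}a_t\kappa(u_t,1).
\]
\end{lemma}

\begin{proof}
Discard the indices with $a_t=0$. From $A_t\bar u_t=A_{t-1}\bar u_{t-1}+a_tu_t$ we get
\[
A_{t-1}\kappa(\bar u_{t-1},1)+a_t\kappa(u_t,1)-A_t\kappa(\bar u_t,1)=A_{t-1}\kappa(\bar u_{t-1},\bar u_t)+a_t\kappa(u_t,\bar u_t)\ge a_t(\sqrt{u_t}-\sqrt{\bar u_t})^2 .
\]
Summing over $t$ shows that $\sum_ta_t(\sqrt{u_t}-\sqrt{\bar u_t})^2\le\sum_ta_t\kappa(u_t,1)$. By Lemma~\ref{lem:elem}(a), the same bound holds for $\sum_ta_t(\sqrt{u_t}-1)^2$. Conclude with $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Work on $\{S_t=1\}$. We first show that $Z_t$ has law $W_t$ given $(S_{1:t},W_t)$. For \texttt{REPLAY} this is Lemma~\ref{lem:swap} with $T=t$.

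For \texttt{FAST-REPLAY}, fix a level $j$ and let $G_j=(S_{1:t},W_{t,j},a_{t,j},\dots,a_{t,J})$. This statistic is invariant under $\Pi_{t,j}$, since $\Pi_{t,j}\subseteq\Pi_{t,j'}$ for $j'\ge j$. Also $\Prob\{\jh=j\mid Z\}=a_{t,j}\prod_{j'>j}(1-a_{t,j'})$ is a function of $G_j$. So $Z_t$ has law $W_{t,j}$ given $G_j$ and $\jh=j$. Given $Z$ and $\jh=j$, the $t$ sampled points $Z_{\sigma(t)}$ are i.i.d.\ from $W_{t,j}$. Hence, given $G_j$ and $\jh=j$, these points together with $Z_t$ are $t+1$ i.i.d.\ draws from $W_{t,j}$. Their empirical distribution is $W_t$, and the claim follows by symmetry.

Given $(S_{1:t},W_t)$, the variable $p_t(Y_t)$ is therefore a randomized probability integral transform, and so it is uniform. This gives equality in \eqref{eq:strong}. Up to a null set, $R_t\le q$ holds if and only if $p_t(Y_t)>1-W_t\{R\le q\}$. Comparing this event with $\{p_t(Y_t)>\alpha\}$ gives \eqref{eq:disagree}.
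\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
\emph{Full feedback.} The definition of $g_t$ gives $\E[g_t(z)\mid S_{1:t-1}]=1$ for $P$-almost every $z$. Since $0\le\pi_t\le1$, it also gives $\E[\int g_t^2\mid S_{1:t-1}]\le2$. Thus $m_k(z)-k$ is a martingale with $\int\E(m_k-k)^2\le k$. By Chebyshev's inequality, $\int\Prob\{m_k(z)<k/2\}\,dP(z)\le4/k$. Now
\[
\gamma_{k+1}\le\frac2k\int g_{k+1}^2+\int g_{k+1}\Ind{m_k<k/2},
\]
so $\E\gamma_{k+1}\le8/k$. As $\gamma_1=1$, we get $\Gamma\le1+8\log(eT)\le9\log(eT)$.

\emph{Selective feedback.} Let $\varepsilon>0$, and let $I$ be any set of selected rounds with $\rho_t\ge\varepsilon$, so that $g_t\le1/\varepsilon$ for $t\in I$. Put $b_t=\sum_{i\in I,\,i\le t}g_i\le m_t$. For $t\in I$ we have $(g_t/b_t)(1+\varepsilon b_t)\le2$, and so
\[
\frac{g_t^2}{m_t}\le\frac{2g_t}{1+\varepsilon b_t}\le\frac2\varepsilon\log\frac{1+\varepsilon b_t}{1+\varepsilon b_{t-1}} .
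\]
Sum over $t\in I$, integrate, and apply Jensen's inequality with $\int b_T=|I|$. This gives
\[
\sum_{t\in I}\gamma_t\le\frac2\varepsilon\log(1+\varepsilon|I|).
\]
Taking $\varepsilon=\rho$ and $I=\D_T$ proves the last claim.

In general, partition $\D_T$ into the sets $I_k=\{t:S_t=1,\ 2^{-k}<\rho_t\le2^{1-k}\}$ for $k\ge1$. Then $\E|I_k|\le2^{1-k}T$. Put $x_k=2^{-k}\sqrt{2T}$. By Jensen's inequality and the bound $\log(1+x^2)\le\min\{x^2,2\sqrt x\}$,
\[
\Gamma\le2\sqrt{2T}\sum_{k\ge1}\frac{\log(1+x_k^2)}{x_k}\le2\sqrt{2T}\Big(\sum_{x_k\le1}x_k+\sum_{x_k>1}\frac2{\sqrt{x_k}}\Big)\le2\sqrt{2T}\Big(2+\frac2{1-2^{-1/2}}\Big)\le25\sqrt T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
The weights do not depend on $y$. A candidate whose score exceeds all observed scores has $p_t(y)\le w_t(t)$. So $\Ch_t$ can be unbounded only if $w_t(t)>\alpha$.

Let $0<\delta<\alpha/e$. If $a>\alpha$ and $b\le\delta$, then $\kappa(a,b)\ge a\log(\alpha/(e\delta))$. By Lemma~\ref{lem:swap},
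\[
\Prob\{O_t=1,\ w_t(t)>\alpha,\ v_t(t)\le\delta\}=\E\Big[O_t\sum_jw_t(j)\Ind{w_t(j)>\alpha,\ v_t(j)\le\delta}\Big]\le\frac{\E[O_t\eta_t]}{\log(\alpha/(e\delta))}.
\]
By Markov's inequality, the expected number of $t\in\D_T$ with $v_t(t)>\delta$ is at most $\Gamma/\delta$. By Lemma~\ref{lem:weights}, the expected number of unbounded sets is thus at most $(L+\Gamma)/\log(\alpha/(e\delta))+\Gamma/\delta$. Take $\delta=\alpha/e^2$ for the first bound. For the second, take $\delta=\alpha T^{-1/4}/e$ and use $L\le T$ and $\Gamma\le25\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $R(x,y)=|y|$. We give one example for each term. The theorem follows by taking the example with the largest regret. We use that $\E[S_td_t^2]\ge\Prob\{S_t=1\}\,\E[d_t\mid S_t=1]^2$.

\emph{The term $\log T$.} Select every point, and let $Y$ be uniform on $[0,1]$. Then $L=0$, and validity coincides with strong validity. Here $t\Delta_t$ is a centered binomial variable $\xi$ with $\E\xi^2=t\alpha(1-\alpha)$ and $\E\xi^4\le t^2$. H\"older's inequality gives $\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}$. By Proposition~\ref{prop:instance}, $d_t^2\ge\alpha^3(1-\alpha)^3/(4t)$. The regret is therefore at least a constant times $\max\{1,\log T\}$.

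\emph{The term $\ell$.} Let $X\sim\mathrm{Bernoulli}(\alpha)$ and, given $X$, let $Y$ be uniform on $[X,X+1]$. Put $k=\lfloor\ell\rfloor$, and select at time $t$ if $t>k$ or $X_1+\dots+X_{t-1}$ is even. Then $L\le k\log2\le\ell$. Since $S_{1:t}$ is independent of $Z_t$, we have $q_t=1$. So the oracle almost surely excludes $Y_t$ when $X_t=1$.

Let $t\le k$. Validity for the uniformly random ordering of a multiset gives coverage at least $1-\alpha$ conditionally on $S_t=1$ and the multiset of $Z_{1:t}$. On $\{S_t=1\}$ this multiset determines $X_t$, which is the parity of $X_1+\dots+X_t$. Hence $\Prob\{Y_t\in\Ch_t\mid S_t=1,X_t=1\}\ge1-\alpha$, and so $\E[d_t\mid S_t=1]\ge\alpha(1-\alpha)$. Also $\Prob\{S_t=1\}\ge\min\{\alpha,1-\alpha\}$. Therefore $\Reg(T)\ge k\,\alpha^3(1-\alpha)^3$, under either kind of feedback.

\emph{The term $\sqrt T$.} Assume selective feedback and put $\varepsilon=\sqrt{(1-\alpha)/(2T)}$. Let $X=(X(1),\dots,X(T))$ have independent $\mathrm{Bernoulli}(\varepsilon)$ coordinates, and let $S_t=X_t(t)$, so that $L=0$. Under $P$, let $Y$ be uniform on $[0,1]$ and independent of $X$. Then $q_t=1-\alpha$.

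Fix $t$. Let $P'$ agree with $P$, except that $Y$ is uniform on $(1-\alpha,1]$ when $X(t)=1$. The records $\mathcal H_{t-1}$ under $P$ and $P'$ can be coupled to coincide unless $X_i(i)=X_i(t)=1$ for some $i<t$. This event has probability at most $T\varepsilon^2$. Moreover, the law of $Z_t$ under $P'$ given $S_t=1$ equals its law under $P$ given $S_t=1$ and $Y_t>1-\alpha$. In both cases $Z_t$ is independent of the record. Validity under $P'$ therefore implies that, under $P$,
\[
\Prob\{Y_t\in\Ch_t\mid S_t=1,\ Y_t>1-\alpha\}\ge1-\alpha-T\varepsilon^2=(1-\alpha)/2 .
\]
So $\E[d_t\mid S_t=1]\ge\alpha(1-\alpha)/2$. It follows that $\Reg(T)\ge T\varepsilon\,\alpha^2(1-\alpha)^2/4$, which is a constant times $\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The converse is the second example above, with $A=\mathcal X$. For the upper bound, put $\lambda=\log(eT)$. The \emph{level-$j$ blocks} are the intervals of $\{1,\dots,T\}$ on which $\lceil t/2^j\rceil$ is constant. At most $2\lambda$ levels are used. Call $t$ a \emph{mistake} if $S_t\ne\Ind{X_t\in A}$, and let $k_I$ be the number of mistakes in an interval $I$. Call $Z_i$ an \emph{$A$-point} if $X_i\in A$.

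Let $q$ be the $(1-\alpha)$-quantile of $R(Z)$ given $X\in A$, and let $f=\Ind{R\le q}-(1-\alpha)$. When $S_t=1$, put $n_{t,j}=|\D_{t,j}|$, let $\bar f_{t,j}$ be the average of $f(Z_i)$ over $i\in\D_{t,j}$, and let $\KL_{t,j}=\sum_iw_{t,j}(i)\log(n_{t,j}w_{t,j}(i))\ge0$. For each level-$j$ block $I$ we have $\sum_{t\in I}S_t/n_{t,j}\le\lambda$. Below, $\jh$ is the level chosen in round $t$.

\emph{Step 1: reduction.} On $\{S_t=1\}$, the sets with thresholds $q$ and $q_t$ disagree about $Y_t$ with conditional probability $\theta_t=|\int g_tf|$. Since $\int\mathbf 1_Af=0$, we have $\rho_t\theta_t\le\int|\pi_t-\mathbf 1_A|$, which is the probability of a mistake at $t$ given $S_{1:t-1}$. So $\E\sum_tS_t\theta_t^2\le K$.

By \eqref{eq:disagree}, $d_t\le\theta_t+\E[\,|\int f\,dW_t|\mid S_{1:t}]$. By the proof of Theorem~\ref{thm:valid}, $\int f\,dW_t$ is conditionally a mean of $t+1$ i.i.d.\ terms, each with expectation $\int f\,dW_{t,\jh}$ and variance at most $1$. By Pinsker's inequality, $(\int f\,dW_{t,j})^2\le\KL_{t,j}+2\bar f_{t,j}^2$. Hence
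\begin{equation}\label{eq:reduce}
\Reg(T)\le2K+2\lambda+2\,\E\sum_tS_t\KL_{t,\jh}+4\,\E\sum_tS_t\bar f_{t,\jh}^2 .
\end{equation}

\emph{Step 2: the weights.} Fix a level-$j$ block $I$ with $n$ selections. Let $\Pi_I$ be the set of permutations of its selected times that reproduce all decisions up to the end of $I$. Lemma~\ref{lem:swap} and the argument for \eqref{eq:telescope} give
\[
\E\sum_{t\in I}S_t\KL_{t,j}=\E\sum_{t\in I}S_t\log\big(n_{t,j}w_{t,j}(t)\big)\le\E\log\big(n!/|\Pi_I|\big).
\]
Let $n'$ be the number of $A$-points in $I$. Condition on their positions, their unordered set and all other data. The points are almost surely distinct, and their $n'!$ arrangements are equally likely. Let $\Theta$ list the mistakes in $I$, each with the rank of its score among the $A$-points of $I$ (take rank $1$ if it is not an $A$-point). Two arrangements with the same $\Theta$ have the same decisions up to the end of $I$, and they agree at every unselected position. So $|\Pi_I|$ is at least $n'!$ times the conditional probability of the observed $\Theta$. Since $n!/n'!\le T^{k_I}$,
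\[
\E\log\big(n!/|\Pi_I|\big)\le\lambda\,\E k_I+\Ent(\Theta).
\]
There are at most $T^{2k}$ lists with $k$ mistakes. Giving each of them mass $(1-\frac1{eT})(eT)^{-k}T^{-2k}$ defines a sub-probability measure. Gibbs' inequality then yields $\Ent(\Theta)\le1/T+3\lambda\,\E k_I$. Summing over blocks and levels,
\[
\E\sum_tS_t\KL_{t,\jh}\le2\lambda(1+4\lambda K).
\]

\emph{Step 3: the averages.} Given the positions of the $A$-points, their values of $f$ are i.i.d., centered, and lie in an interval of length $1$. Apply Hoeffding's inequality and a union bound over time intervals. With probability at least $1-1/T$, in every time interval the sum of these values is at most $\sqrt{2\lambda n'}$ in absolute value, where $n'$ is the number of $A$-points in that interval.

On this event, $\bar f_{t,j}^2\le(8\lambda+2k_I)/n_{t,j}$ for every selected $t$ in a level-$j$ block $I$. Indeed, this is trivial if $k_I>n_{t,j}$, and otherwise $n_{t,j}|\bar f_{t,j}|\le\sqrt{4\lambda n_{t,j}}+k_I$. Therefore
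\[
\E\sum_tS_t\bar f_{t,\jh}^2\le1+4\lambda^2K+8\lambda\,\E\sum_tS_t/n_{t,\jh}.
\]

\emph{Step 4: the window size.} The rounds in which the top level $J$ is chosen contribute at most $\lambda$ to the last sum. A level $j<J$ is chosen with probability at most $1-a_{t,j+1}$. Fix a level-$j$ block $I$, let $I'$ be the level-$(j+1)$ block containing it, and let $F$ be the event that $I'$ contains a mistake.

For $t\in I$, let $\phi_t$ be the probability, given the data, that $F$ occurs after the $A$-points of $I'$ up to time $t$ are shuffled uniformly. Outside $F$, these points occupy exactly $\D_{t,j+1}$, and any shuffle that avoids $F$ is a successful replay. So $1-a_{t,j+1}\le\phi_t$ outside $F$. Let $n'_t$ count the $A$-points of $I$ up to time $t$. Then
\[
\sum_{t\in I}S_t\,\frac{1-a_{t,j+1}}{n_{t,j}}\le\lambda\mathbf 1_F+\sum_{t\in I:\,X_t\in A}\frac{\phi_t}{n'_t}.
\]
Given the positions of the $A$-points, shuffling preserves the law of the data. Hence $\phi_t$ may be replaced by $\mathbf 1_F$ in expectation, and the right side has expectation at most $2\lambda\,\Prob(F)\le2\lambda\,\E k_{I'}$. Each $I'$ contains at most two blocks $I$. Summing over blocks and levels gives $\E\sum_tS_t/n_{t,\jh}\le\lambda+8\lambda^2K$.

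Substituting Steps 2--4 into \eqref{eq:reduce} gives $\Reg(T)\le C(\lambda^2+\lambda^3K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fcr}]
Part (a) follows by summing the equality in Theorem~\ref{thm:valid} over $t$.

For (b), a permutation that preserves $S_{1:t}$ and fixes the later data also preserves the later decisions of a decision driven rule. So $S_{1:T}$ is invariant and can be added to the conditioning in the proof of Theorem~\ref{thm:valid}. Each reported set then misses with probability exactly $\alpha$ given $S_{1:T}$. Hence $\E[\FCP(T)\mid S_{1:T}]=\alpha\Ind{N>0}$.

For (c), note that $\Ind{Y_t\notin C_t^*}-\alpha=-f_t(Z_t)$. With $r_t$ as in Lemma~\ref{lem:is},
\[
N\,|\FCP(T)-\alpha|\le\sum_tS_t\Ind{Y_t\in\Ch_t\triangle C_t^*}+\Big|\sum_tS_t\Big(f_t(Z_t)-\int f_tr_t\Big)\Big|+\sum_tS_t\Big|\int f_t\,(r_t-g_t)\Big| .
\]
The first term has expectation at most $\sqrt{\Reg(T)\,\E N}$. Given $S_{1:T}$, the sum in the second term consists of $N$ martingale differences of variance at most $1$, so this term has expectation at most $\sqrt{\E N}$. By Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:budget}, the third has expectation at most $\sqrt{L\,\E N}$.
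\end{proof}

\end{document}
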